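# The Price of Separate Training in Multi-Source Double-Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source double-weighting trains one classifier on all sources jointly. A common alternative is to train one classifier per source and combine their outputs. We determine exactly how much is lost by doing so with the same weights. The *price* of separate training is the smallest factor by which the test excess risk can be bounded in terms of the total source excess risk. For every loss, we characterize it by the concavity of an explicit function. For the standard losses, it depends on how well the sources cover each *pair* of labels, measured by a mean of the two test weights. Joint training corresponds to the arithmetic mean. Separate training corresponds to the harmonic mean for log-loss and to the minimum for error rates. The infimum over all bounded losses that separate the labels corresponds to the geometric mean. One combination rule, given by a linear system, attains the log-loss and error-rate bounds under arbitrary shifts with known weights. Matching lower bounds hold for every label shift.

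## 1 Introduction

Training data often come from several sources whose distributions differ from each other and from the test distribution. Hospitals, for example, see different diseases at different frequencies. They may also be able to share trained classifiers but not patient records.

When the sources share their label conditional, their classifiers can be averaged with weights proportional to the source densities (Mansour et al., 2008). Related rules are used under label shift (Zhang et al., 2015) and for classifiers trained on different subsets of labels (Vongkulbhisal et al., 2019). To our knowledge, the optimal conversion of source errors into test error has not been determined in these settings. Appendix A discusses earlier work.

Segovia-Martín, Mazuelas and Liu (2025) avoid combining classifiers. They give each source $s$ training weights $\beta_s(x,y)$ and test weights $\alpha_s(x,y)$, and fit a single classifier. Their bounds depend on

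$$B=\sup_{x,y}\frac{p_{\rm te}(x,y)}{\sum_s p_s(x,y)},\tag{1}$$

which can be far smaller than the largest density ratio of any one source. They argue that joint fitting is preferable to post hoc combination, but do not compare it with the best possible combination. This leaves a natural question: **how much of the gain comes from the weights, and how much requires joint training?**

This paper answers that question. Its contributions are the following.

1. For every loss, we give a necessary and sufficient condition for a post hoc guarantee with a given constant (Theorem 3.1).
2. For log-loss and for error rates, we compute the optimal constants and attain both with the same explicit rule (Theorems 4.1 and 4.2).
3. For 0-1 *excess* risk, one classifier per source generically gives no linear guarantee. Splitting each source into at most $|\mathcal Y|$ weighted problems gives the best possible one (Theorem 4.2).
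4. We determine the infimum of the price over all bounded losses that separate the labels. It is approached by one family of losses that does not depend on the shift (Theorem 4.3).

When $\sum_s\alpha_s(x,y)=1$, the test weights at $x$ form a channel from labels to sources. The prices are then classical characteristics of that channel, with $\rho$ denoting a contraction coefficient:

| Training and criterion | Mean | Price |
|---|---|---|
| Joint | arithmetic | $1$ |
| Separate, infimum over bounded losses | geometric | $\exp(\text{largest pairwise Chernoff information})$ |
| Separate, excess log-loss | harmonic | $1/(1-\rho_{\rm KL})$ |
| Separate, error rate | minimum | $1/(1-\rho_{\rm TV})$ |

**Notation.** The labels are $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $\Delta$ is their probability simplex, with vertices $e_y$. Products, quotients and inequalities of vectors are componentwise. We write $|m|=\sum_y m_y$ and $\max m=\max_y m_y$. Logarithms are natural and $0\cdot\infty=0$.

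## 2 Preliminaries

This section fixes the weights, the losses and the coverage constants used below.

### 2.1 Problem setup

There are $S$ sources with distributions $p_s(x,y)$. The test distribution $p_{\rm te}(x,y)$ has label conditional $\eta(x)\in\Delta$. Each source has known, finite, nonnegative weights satisfying

$$\alpha_s(x,y)\,p_{\rm te}(x,y)=\beta_s(x,y)\,p_s(x,y),\qquad \mathbb E_{p_s}\beta_s<\infty.\tag{2}$$

Unweighted training corresponds to $\beta_s=1$ and $\alpha_s=p_s/p_{\rm te}$, when $p_{\rm te}$ is positive. The multi-source weights of Segovia-Martín et al. (2025, eq. 31), without truncation, are

$$\alpha_s=\frac{p_s}{\sum_r p_r},\qquad \beta_s=\frac{p_{\rm te}}{\sum_r p_r}.\tag{3}$$

We write $\alpha(x)$ for the matrix with rows $\alpha_s(x,\cdot)$, and omit $x$ when it is fixed. Let $\alpha_+=\sum_s\alpha_s$. The weights are *normalized* if $\alpha_+=1$.

Under *label shift*, all distributions share the conditional of $x$ given $y$, and we take weights that depend only on $y$.

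### 2.2 Losses and excess risks

We identify a prediction with its vector of losses on the $K$ labels. A *loss* is the closure $\mathcal L$ in $[0,\infty]^K$ of a nonempty convex set $\mathcal L_0\subset[0,\infty)^K$. Convexity allows randomized predictions.

For 0-1 loss, $\mathcal L=\{1-h:h\in\Delta\}$. For log-loss, $\mathcal L=\{\ell:\sum_y e^{-\ell_y}\le1\}$, whose minimal elements are $-\log h$ with $h\in\Delta$.

For $m\in[0,\infty)^K$, put

$$H(m)=\min_{\ell\in\mathcal L}\langle m,\ell\rangle,\qquad D(m,\ell)=\langle m,\ell\rangle-H(m).$$

The function $H$ is concave, nondecreasing and positively homogeneous. It is also continuous. Upper semicontinuity holds because it is an infimum of linear functions indexed by $\mathcal L_0$, and lower semicontinuity follows from monotonicity and homogeneity.

A source predictor $\ell_s(\cdot)$ and a test predictor $\ell(\cdot)$ have excess risks

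$$\varepsilon_s=\mathbb E_{p_{\rm te}(x)}D\big(\alpha_s(x)\eta(x),\ell_s(x)\big),\qquad \varepsilon_{\rm te}=\mathbb E_{p_{\rm te}(x)}D\big(\eta(x),\ell(x)\big).$$

By (2), $\varepsilon_s$ is the $\beta_s$-weighted risk on source $s$ minus its infimum over all predictors. It includes both estimation and approximation error, and the source may use any learning method.

With normalized weights, the weighted source risks of a single predictor add up to its test risk. Solving the source problems *jointly* to accuracy $\varepsilon$ therefore gives $\varepsilon_{\rm te}\le\varepsilon$. We ask for the smallest $c$ such that *separate* solutions can be combined with

$$\varepsilon_{\rm te}\le c\sum_s\varepsilon_s.\tag{4}$$

### 2.3 Novelty with respect to the joint coverage constant

The constant $B$ examines one label at a time. Our constants examine two. For $a,b\ge0$ and $0<u<1$, define

$$M_1=(1-u)a+ub,\quad M_0=a^{1-u}b^u,\quad M_{-1}=\Big(\frac{1-u}{a}+\frac ub\Big)^{-1},\quad M_{-\infty}=\min(a,b),$$

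where the last three vanish if $ab=0$. Set

$$\frac1{\kappa_p(\alpha)}=\min_{y\ne y'}\ \inf_{0<u<1}\ \sum_s M_p\big(\alpha_s(y),\alpha_s(y');u\big).\tag{5}$$

The inequalities between means give

$$\frac1{\min_y\alpha_+(y)}=\kappa_1\le\kappa_0\le\kappa_{-1}\le\kappa_{-\infty}.$$

For unweighted training, $\sup_x\kappa_1(\alpha(x))=B$. The other three constants are finite exactly when every two labels have positive weight in a common source.

## 3 General Framework for Combining Separately Trained Classifiers

This section characterizes the constants for which (4) is achievable. Define

$$\Lambda_c(m)=c\sum_sH(\alpha_sm)-H(m),\qquad \kappa_{\mathcal L}(\alpha)=\inf\{c>0:\Lambda_c\text{ is concave on }[0,\infty)^K\}.\tag{6}$$

We call $\kappa_{\mathcal L}$ the *price*, with $\inf\emptyset=\infty$. Concavity is preserved by limits and by increasing $c$. Thus, for finite $c>0$, the function $\Lambda_c$ is concave exactly when $c\ge\kappa_{\mathcal L}$.

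**Theorem 3.1.** *Fix a loss and $0<c<\infty$.*

*(i) There is a measurable map $F$ with the following property. Under any shift with $\kappa_{\mathcal L}(\alpha(x))\le c$ for all $x$, and for any source predictors, the predictor $F(\alpha(x),\ell_1(x),\dots,\ell_S(x))$ satisfies (4).*

*(ii) Fix label marginals with $p_{\rm te}(y)>0$, and weights with $\alpha_s(y)p_{\rm te}(y)=\beta_s(y)p_s(y)$. Suppose that $c<\kappa_{\mathcal L}(\alpha)$. Then there are two label-shift problems on $K+2$ instances with these marginals, the same $p_{\rm te}(x)$, the same source predictors and the same $\varepsilon_s$, such that every randomized predictor violates (4) in expectation on one of them. The $\varepsilon_s$ can be made arbitrarily small.*

*Proof.* See Appendix B.1. ∎

**Information available to the combiner.** The upper bound uses only the weights and predictions at the current instance. The lower bound also allows access to the entire source predictors, all label marginals and the exact test marginal of the instances. What is withheld is the source data, including their instance marginals.

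**Unequal source errors.** Multiplying $(\alpha_s,\beta_s)$ by $c_s$ multiplies $\varepsilon_s$ by $c_s$. The theorem therefore describes all guarantees of the form $\varepsilon_{\rm te}\le\sum_sc_s\varepsilon_s$.

## 4 Exact Prices for Different Losses

This section evaluates (6), first for log-loss and 0-1 loss and then over all bounded losses.

### 4.1 Log-loss

Given source outputs $h_1,\dots,h_S\in\Delta$ at an instance, the *stationary rule* returns the solution $h\in\Delta$ of

$$\alpha_+(y)\,h(y)=\sum_s\langle\alpha_s,h\rangle\,h_s(y),\qquad y\in\mathcal Y.\tag{7}$$

Consider the Markov chain that moves from label $y$ to source $s$ with probability $\alpha_s(y)/\alpha_+(y)$ and then draws a new label from $h_s$. Equation (7) says that $\alpha_+h$ is invariant for this chain. If every two labels share a source, any two states have a common successor. The chain then has one closed class, so (7) has a unique solution, which is continuous in the inputs.

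**Theorem 4.1.** *For log-loss, $\kappa_{\mathcal L}(\alpha)=\kappa_{-1}(\alpha)$. If $\kappa_{-1}(\alpha(x))\le c<\infty$ for all $x$, the stationary rule satisfies (4).*

*Proof.* See Appendix B.2. ∎

**Comparison with joint training.** Merging the sources gives a matrix with the single row $\alpha_+$. By the theorem, its price is $\kappa_1(\alpha)$. Separate training thus replaces the arithmetic mean in (5) by the harmonic mean, with no additional factor depending on $K$ or $S$.

**Relation with data processing.** Let the weights be normalized, and write $A\eta=(\langle\alpha_s,\eta\rangle)_s$. For $h$ in the interior of $\Delta$, the gap between the tangent of $\Lambda_c$ at $h$ and $\Lambda_c(\eta)$ is

$$(c-1)\,{\rm KL}(\eta\|h)-c\,{\rm KL}(A\eta\|Ah).$$

Hence $\kappa_{-1}=1/(1-\rho_{\rm KL})$, where $\rho_{\rm KL}=\sup {\rm KL}(A\eta\|Ah)/{\rm KL}(\eta\|h)$.

If $A\eta$ were known, the mixture $\sum_s(A\eta)_sh_s$ would satisfy (4) with $c=1$, by joint convexity of KL. Rule (7) replaces these unknown coefficients by $Ah$, and the price measures the cost of doing so.

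### 4.2 0-1 loss

For 0-1 loss, error rates and excess risks behave differently. Define

$$T(y,y')=\{s:\alpha_s(y)=\alpha_s(y')=\max\alpha_s\}.$$

To *layer* a source, list the distinct positive entries of $\alpha_s(x)$ as $t_1<t_2<\cdots$, and put $t_0=0$. Replace the source by at most $K$ copies with weights

$$\alpha_{s,j}=(t_j-t_{j-1})\mathbf 1\{\alpha_s\ge t_j\},\qquad \beta_{s,j}=\beta_s\,\alpha_{s,j}/\alpha_s,$$

where $0/0=0$. These weights satisfy (2), and $\sum_j\alpha_{s,j}=\alpha_s$. One classifier is trained for each copy.

**Theorem 4.2.** *Consider 0-1 loss.*

*(i) If $\kappa_{-\infty}(\alpha(x))\le c<\infty$ for all $x$, the stationary rule satisfies*

$$\mathbb E_{p_{\rm te}}[1-h(y|x)]\le c\sum_s\mathbb E_{p_s}\big[\beta_s(x,y)(1-h_s(y|x))\big].$$

*In the label-shift setting of Theorem 3.1(ii), no combiner achieves this with $c<\kappa_{-\infty}(\alpha)$.*

*(ii) The price for excess risk is given by*

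$$\frac1{\kappa_{\mathcal L}(\alpha)}=\min_{y\ne y'}\sum_{s\in T(y,y')}\max\alpha_s.\tag{8}$$

*(iii) After layering, the price for excess risk is $\kappa_{-\infty}(\alpha)$. Under label shift, no smaller constant for the test 0-1 excess risk is possible, even if each source's excess risk is measured in its own $[0,1]$-valued loss, weighted by $\beta_s$.*

*Proof.* See Appendix B.3. ∎

**The role of truncation.** For generic label shifts, the weights (3) have no ties within a source when $S\ge2$, so the price in (8) is infinite. The single-source double weights $\alpha_s=\min(1,Cp_s/p_{\rm te})$ do have ties at their maximum. If every two labels are both untruncated in at least $k$ sources, their price is at most $1/k$.

### 4.3 The best bounded loss

One might hope to avoid these prices by changing the loss. Say that a loss *separates labels* if no prediction is optimal for two different labels.

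For $\tau\ge1$, define

$$w_\tau(t)=\exp\Big[-\Big(\frac12+\frac1\tau\Big)\sqrt{\tau^2+t^2}\Big],\qquad \varphi_\tau(r)=\int_r^\infty e^{-t/2}w_\tau(t)\,dt.$$

Let $\mathcal L_\tau$ be the closed convex hull of the loss vectors

$$\ell_y(h)=\sum_{y'\ne y}\varphi_\tau\Big(\log\frac{h(y)}{h(y')}\Big),\qquad h\in\Delta,$$

with $\log(0/0)=0$. This is a pairwise exponential loss, tapered to make it bounded.

**Theorem 4.3.** *Every bounded loss that separates labels has $\kappa_{\mathcal L}(\alpha)\ge\kappa_0(\alpha)$. The losses $\mathcal L_\tau$ are bounded, separate labels and satisfy*

$$\kappa_{\mathcal L_\tau}(\alpha)\le e^{(R+R^2)/\tau}\,\kappa_0(\alpha),$$

*where $R$ bounds the absolute log-ratio of any two positive entries in the same row of $\alpha$. Consequently, the infimum of the price over such losses is exactly $\kappa_0(\alpha)$.*

*Proof.* See Appendix B.4. ∎

**How much the loss matters.** For normalized weights, $\log\kappa_0$ is the largest Chernoff information between two columns of $\alpha$. For two such columns, Cauchy–Schwarz gives $(\sum_s\sqrt{a_sb_s})^2\le2\sum_s\min(a_s,b_s)$. Hence $\kappa_{-\infty}\le2\kappa_0^2$. Section 6.1 shows that a quadratic gap occurs.

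**Boundedness.** The untapered loss has $H(m)=4\sum_{y<y'}\sqrt{m_ym_{y'}}$. Its price is (5) with $p=0$ and $u$ fixed at $1/2$, which can be less than $\kappa_0$. Thus the boundedness assumption cannot simply be dropped.

### 4.4 Prices for different distribution shifts

**Corollary 4.4.** *Let the weights be normalized, and let the loss be log-loss or a bounded loss that separates labels. Then $\kappa_{\mathcal L}(\alpha)\ge1$, with equality if and only if no $\alpha_s$ depends on the label.*

*Proof.* For label-independent weights, $\Lambda_c=(c-1)H$ with $H$ concave and nonlinear, so the price is one. Otherwise, strict AM–GM at $u=1/2$ gives $\kappa_0>1$. Apply Theorem 4.1 or 4.3. ∎

**Covariate shift.** The weights (3) do not depend on the label, and (7) reduces to the distribution-weighted rule of Mansour et al. (2008). In the sense of (4), separate training is free.

**Label shift.** For unweighted training and $B_s=\max_y p_{\rm te}(y)/p_s(y)$, we have

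$$B\le\kappa_0\le\kappa_{-1}\le\kappa_{-\infty}\le\Big(\sum_s\frac1{B_s}\Big)^{-1}.$$

Other training weights cannot remove the gap. If $\beta_s\le C$, then $\alpha_s\le Cp_s/p_{\rm te}$, and therefore $C\kappa_p(\alpha)\ge\kappa_p((p_s/p_{\rm te})_s)$.

## 5 Practical Algorithm and Implementation

The stationary rule takes $O(K^2S+K^3)$ operations per instance and has no tuning parameter.

> **Algorithm 1** Stationary combination
>
> **Input:** weights $\alpha_s(x,\cdot)$ and outputs $h_s(\cdot|x)$.
> 1. Set $P(y,y')=\sum_s\alpha_s(x,y)h_s(y'|x)/\alpha_+(x,y)$.
> 2. Solve $\pi P=\pi$ with $\pi\in\Delta$.
> 3. Return $h(y|x)\propto\pi(y)/\alpha_+(x,y)$.

**Changing the test prior.** For unweighted training under label shift, the output is $h(y)\propto p_{\rm te}(y)L(y)$, where

$$L(y)\sum_sp_s(y)=\sum_s h_s(y)\sum_{y'}p_s(y')L(y').$$

This equation does not involve the test prior. One vector $L$ therefore attains the bounds of Theorems 4.1 and 4.2(i) for all positive test priors at once.

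**0-1 excess risk.** By the minimax theorem, the pointwise inequality (9) in Appendix B is equivalent, for 0-1 loss, to the existence of $g_{s,y}\in\Delta$ with

$$e_y-h\le c\sum_s\alpha_s(g_{s,y}-h_s)\qquad\text{for all }y.$$

The optimal combinations in Theorem 4.2(ii) and (iii) can thus be found by linear programming.

## 6 Examples

This section evaluates the prices in three label-shift settings with the weights (3) and a uniform test prior.

### 6.1 Two complementary sources

Let the source priors be $(1-\delta,\delta)$ and $(\delta,1-\delta)$, with $0<\delta<1/2$. Their average is the test prior, so pooling removes the shift. For $p=0,-1$, the sums in (5) are convex in $u$ and symmetric about $1/2$. We obtain

$$\kappa_1=1,\qquad \kappa_0=\frac1{2\sqrt{\delta(1-\delta)}},\qquad\kappa_{-1}=\frac1{4\delta(1-\delta)},\qquad\kappa_{-\infty}=\frac1{2\delta}.$$

### 6.2 Dirichlet label shift

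Draw the source priors independently from a symmetric Dirichlet distribution with parameter $\gamma$, as in the multi-source label-shift experiments of Segovia-Martín et al. (2025). Fix $K$ and let $S\to\infty$.

The total prior mass of two labels has mean $2/K$ and is independent of their relative share $b\sim{\rm Beta}(\gamma,\gamma)$. By the uniform law of large numbers, the sum in (5) converges almost surely to $2\,\mathbb E M_p(b,1-b;u)$, uniformly in $u$. Convexity and symmetry again select $u=1/2$, and the beta integrals give

$$\kappa_0\to\frac{\gamma\,\Gamma(\gamma)^2}{\Gamma(\gamma+\frac12)^2},\qquad \kappa_{-1}\to1+\frac1{2\gamma},\qquad \kappa_{-\infty}\to\Big(1-\frac{\Gamma(\gamma+\frac12)}{\sqrt\pi\,\Gamma(\gamma+1)}\Big)^{-1}.$$

These limits do not depend on $K$. For $\gamma=1$, $0.1$ and $0.01$, the limiting log-loss prices are $1.5$, $6$ and $51$.

### 6.3 Correcting and then averaging

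Let $K=S=3$ and $0<\delta\le1/3$. Source $s$ gives mass $\delta$ to label $s$ and $(1-\delta)/2$ to each other label. Then $\alpha_s(y)=p_s(y)$ and $\kappa_{-1}\le\kappa_{-\infty}\le2$.

Take one instance with uniform $\eta$. Let $h_s\propto\alpha_sg_s$, where the prior-corrected outputs are

$$g_1=(\tfrac12,\tfrac14,\tfrac14),\qquad g_2=(\tfrac25,\tfrac15,\tfrac25),\qquad g_3=(\tfrac25,\tfrac25,\tfrac15).$$

With $(r_1,r_2,r_3)=(2,\frac12,\frac12)$, the excess log-losses satisfy

$$\sum_s\varepsilon_s=\tfrac13\sum_s\big[\log(1+\delta(r_s-1))-\delta\log r_s\big]\le\tfrac13\delta\log2.$$

The stationary rule therefore has excess risk below $\delta/2$.

Every convex combination of the $g_s$, however its coefficients are chosen, gives label 1 probability at least $2/5$. By Pinsker's inequality, its excess risk is at least $2/225$. The label-weighted rule $\sum_s\alpha_s(y)g_s(y)$, used as a baseline by Segovia-Martín et al. (2025), tends after normalization to $(16,13,13)/42\ne\eta$ as $\delta\to0$. Both methods lose an unbounded factor against (7).

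## 7 Conclusion

With the same double weights, joint training needs the sources to cover each label, while separate training needs them to cover each pair of labels. We determined the resulting price for log-loss and 0-1 loss, and its infimum over bounded losses that separate labels.

The results assume known weights. The lower bounds concern arbitrary source predictors of a given accuracy, so particular learners, such as those with independent errors, may combine better than the worst case.

## A Prior Work

**Multi-source adaptation.** Double-weighting was introduced by Segovia-Martín et al. (2023). Their weights multiply the features of a minimax risk classifier, whereas here they multiply the loss of an arbitrary learner.

Hoffman et al. (2018) extend the rule of Mansour et al. (2008) to cross-entropy. Their rules use source densities. Their guarantees for normalized predictors either assume a common label conditional or involve Rényi divergences between conditionals. Cortes et al. (2021) replace the densities by a classifier of the source, trained on source instances.

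For label shift, Zhang et al. (2015) use label-dependent combinations. Shui et al. (2021) analyze joint training, with bounds involving $\max_sB_s$. Our guarantees under label shift need only the label marginals and the source outputs, and their constants are optimal for each shift.

**Combining classifiers.** Balsubramani and Freund (2015) give minimax combinations from error constraints on a common distribution. Vongkulbhisal et al. (2019) combine classifiers on label subsets and show that the true posterior minimizes their objective when the inputs are exact. Inequalities such as (4) are the regret transforms of learning reductions (Beygelzimer et al., 2009).

Stationary distributions are an established aggregation device in pairwise coupling (Wu et al., 2004), ranking (Negahban et al., 2017; Maystre and Grossglauser, 2015) and online learning (Blum and Mansour, 2007). Our contribution concerning (7) is its exact optimality for arbitrary weights.

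**Proof ideas.** Concavity criteria characterize less noisy channels (van Dijk, 1997) and generalized mixability (Mhammedi and Williamson, 2018). The reduction to two labels in Appendix B.2 adapts the argument of Ordentlich and Polyanskiy (2020). For normalized weights, the two-label formula for $\rho_{\rm KL}$ follows from their theorem. The upper bound in Theorem 4.2(i) is related to Markov chain perturbation bounds (Seneta, 1988). Theorem 4.3 uses mixtures of cost-sensitive losses (Schervish, 1989) and an integral akin to the Hellinger transform (Torgersen, 1991).

## B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 3.1

*Part (i).* Fix $\alpha$ with $\Lambda_c$ concave, and fix predictions $\ell_s\in\mathcal L$. We seek $\ell\in\mathcal L$ such that

$$D(m,\ell)\le c\sum_sD(\alpha_sm,\ell_s)\qquad\text{for all }m\in\Delta.\tag{9}$$

With $v=\sum_s\alpha_s\ell_s$, this is equivalent to

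$$\langle m,\ell\rangle\le f(m):=c\langle m,v\rangle-\Lambda_c(m).\tag{10}$$

Since $D\ge0$, we have $f\ge H$. Let $\Delta'$ be the face of $\Delta$ spanned by the labels with $v_y<\infty$. Outside $\Delta'$ we have $f=\infty$, so we may assume that $\Delta'$ is nonempty and work there. On this face, $f$ is convex and continuous.

For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged (Sion, 1958). Hence

$$\inf_{\ell\in\mathcal L_0}\max_{m\in\Delta'}\big[\langle m,\ell\rangle-f(m)\big]=\max_{m\in\Delta'}[H(m)-f(m)]\le0.$$

A minimizing sequence has a limit point in the compact set $\mathcal L$. That point satisfies (10), because $\ell\mapsto\langle m,\ell\rangle$ is continuous for each $m$.

It remains to choose $\ell$ measurably. On the relative interior of each face, each side of (9) is continuous or identically infinite. It therefore suffices to impose (9) at rational $m$. The tuples $(\alpha,\ell_1,\dots,\ell_S,\ell)$ satisfying it form a Borel set with compact sections in $\ell$. Such a set has a Borel projection and a Borel selection over it (Kechris, 1995, Theorem 18.18). Take $F$ to be this selection, set $m=\eta(x)$ in (9), and integrate.

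*Part (ii).* Write

$$G(m_1,m_2)=H\Big(\frac{m_1+m_2}2\Big)-\frac{H(m_1)+H(m_2)}2.$$

The function $\Lambda_c$ is continuous, homogeneous and not concave, so it fails midpoint concavity on $\Delta$. Thus some $m_1,m_2\in\Delta$ satisfy

$$G(m_1,m_2)>c\sum_sG(\alpha_sm_1,\alpha_sm_2).\tag{11}$$

Let $\bar m=(m_1+m_2)/2$ and $0<\theta\le\min_yp_{\rm te}(y)$. Use instances $x_1,x_2$ of test mass $\theta/2$ each. For each label $y$, add an instance of mass $p_{\rm te}(y)-\theta\bar m_y$ that always has label $y$.

In the first problem, the conditionals at $(x_1,x_2)$ are $(m_1,m_2)$. In the second, they are $(m_2,m_1)$. Both problems have the prescribed test label marginal. In each, define $p_s(x,y)=p_s(y)p_{\rm te}(x|y)$.

At $x_1$ and $x_2$, let source $s$ use a prediction optimal for $\alpha_s\bar m$. At each other instance, let it use a prediction optimal for the label there. In both problems,

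$$\varepsilon_s=\theta\,G(\alpha_sm_1,\alpha_sm_2).\tag{12}$$

Every prediction $\ell$ satisfies $\frac12[D(m_1,\ell)+D(m_2,\ell)]\ge G(m_1,m_2)$. The test excess risk of any predictor, averaged over the two problems, is therefore at least $\theta G(m_1,m_2)$. Together with (11) and (12), this proves the claim for every admissible $\theta$. ∎

### B.2 Proof of Theorem 4.1

*The price.* Here $H(m)=|m|\log|m|-\sum_ym_y\log m_y$. For $\xi\in\mathbb R^K$,

$$-\frac{d^2}{dt^2}H(m+t\,m\xi)\Big|_{t=0}=V(m,\xi):=\min_{b\in\mathbb R}\sum_ym_y(\xi_y-b)^2.$$

By continuity at the boundary, $\Lambda_c$ is concave if and only if

$$V(m,\xi)\le c\sum_sV(\alpha_sm,\xi)\qquad\text{for all }m\ge0\text{ and all }\xi.\tag{13}$$

For $m=ue_y+(1-u)e_{y'}$, direct calculation gives $V(m,\xi)=u(1-u)(\xi_y-\xi_{y'})^2$ and

$$V(\alpha_sm,\xi)=M_{-1}\big(\alpha_s(y),\alpha_s(y');u\big)\,V(m,\xi).$$

So (13) holds for all $m$ supported on two labels exactly when $c\ge\kappa_{-1}$.

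Assume $c\ge\kappa_{-1}$, and take general $m,\xi$ with $V(m,\xi)>0$. Adding a constant to $\xi$, we may assume $\langle m,\xi\rangle=0$. Put

$$Z=\sum_{\xi_y>0}m_y\xi_y=\sum_{\xi_y<0}m_y|\xi_y|>0.$$

For each pair with $\xi_y>0>\xi_{y'}$, define

$$m^{yy'}=\frac{m_ym_{y'}}Z\big(|\xi_{y'}|e_y+\xi_ye_{y'}\big).$$

Each such vector is orthogonal to $\xi$, and their sum is $m\mathbf 1\{\xi\ne0\}$. The function $V(\cdot,\xi)$ is nonnegative, and it is superadditive because it is a minimum of linear functions. Consequently,

$$V(m,\xi)=\sum_{y,y'}V(m^{yy'},\xi)\le c\sum_s\sum_{y,y'}V(\alpha_sm^{yy'},\xi)\le c\sum_sV(\alpha_sm,\xi).$$

This proves $\kappa_{\mathcal L}=\kappa_{-1}$.

*The rule.* Let $h$ solve (7), and put $z_s=\langle\alpha_s,h\rangle$ and $v=-\sum_s\alpha_s\log h_s$. We verify (10) for $\ell=-\log h$.

Suppose $h(y)=0$. Choose $y'$ with $h(y')>0$, and a source $s$ with positive weight on both labels. Then $z_s>0$, so (7) forces $h_s(y)=0$ and $v_y=\infty$. We may therefore restrict $m$ to the support of $h$.

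For $y$ in that support, with sums over the sources having $\alpha_s(y)>0$,

$$\partial_y\Lambda_c(h)=c\sum_s\alpha_s(y)\log\frac{z_s}{\alpha_s(y)h(y)}+\log h(y).$$

The inequality $\log t\le t-1$ and equation (7) give

$$\sum_s\alpha_s(y)\log\frac{z_sh_s(y)}{\alpha_s(y)h(y)}\le\frac{\sum_sz_sh_s(y)}{h(y)}-\alpha_+(y)\le0.$$

Hence $\partial_y\Lambda_c(h)\le cv_y+\log h(y)$. Concavity and homogeneity on the support of $h$ now yield

$$\Lambda_c(m)\le\langle m,\nabla\Lambda_c(h)\rangle\le c\langle m,v\rangle+\langle m,\log h\rangle,$$

which is (10). ∎

### B.3 Proof of Theorem 4.2

*Part (i).* Let $v_y=\sum_s\alpha_s(y)(1-h_s(y))$. For $y'\ne y$,

$$\sum_s\alpha_s(y')h_s(y)\ge\sum_s\min\big(\alpha_s(y),\alpha_s(y')\big)h_s(y)\ge\frac1c-v_y.$$

Rearranging (7) gives

$$h(y)v_y=\sum_{y'\ne y}h(y')\sum_s\alpha_s(y')h_s(y)\ge(1-h(y))\Big(\frac1c-v_y\Big).$$

Thus $1-h(y)\le cv_y$. Integrating against $p_{\rm te}$ and using (2) proves the upper bound.

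For the lower bound, use the construction of Appendix B.1 with $m_1=e_y$ and $m_2=e_{y'}$, for a pair attaining $\kappa_{-\infty}$. Labels are deterministic, so excess risks equal error rates. The test error is at least $\theta/2$ on one of the two problems, while

$$\sum_s\varepsilon_s=\frac\theta2\sum_s\min\big(\alpha_s(y),\alpha_s(y')\big).\tag{14}$$

*Part (ii).* Since $H(m)=|m|-\max m$, we must decide when

$$Q(m)=c\sum_s\max(\alpha_sm)-\max m$$

is convex. Write $N(y,y')=\sum_{s\in T(y,y')}\max\alpha_s$.

For necessity, let $m_y=m_{y'}=1$, and let all other coordinates equal $1-\delta$. Take $\delta>0$ small and move in the direction $e_y-e_{y'}$.

If a row $\alpha_s$ attains its maximum at neither $y$ nor $y'$, its term is locally constant. If it attains its maximum at exactly one of them, its term is locally linear. If $s\in T(y,y')$, the slope of $\max(\alpha_sm)$ jumps by $2\max\alpha_s$. The slope of $\max m$ jumps by $2$. Convexity therefore requires $cN(y,y')\ge1$.

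For sufficiency, assume $cN(y,y')\ge1$ for all pairs. Take a segment in the open orthant, with direction $d$, on which no three coordinates ever coincide and no two are identically equal. Along it, $Q$ is piecewise linear.

A negative slope jump can arise only where two labels $y,y'$ tie for $\max m$. The last term of $Q$ then contributes $-|d_y-d_{y'}|$. The sources in $T(y,y')$ contribute $cN(y,y')|d_y-d_{y'}|$, and the other sources contribute nonnegative amounts. So $Q$ is convex on the segment. Such segments are dense, and continuity proves (8).

*Part (iii).* A layer of source $s$ contributes $t_j-t_{j-1}$ to the sum in (8) exactly when $t_j\le\min(\alpha_s(y),\alpha_s(y'))$. These contributions add up to that minimum, so the layered price is $\kappa_{-\infty}$.

For optimality, repeat the construction in part (i), letting each source predict optimally for its own $[0,1]$-valued loss. At $x_1$ and $x_2$, it could use a prediction optimal for whichever of $y,y'$ has the larger weight. Its excess risk is therefore at most $\frac\theta2\min(\alpha_s(y),\alpha_s(y'))$. Thus (14) holds as an upper bound, and the same conclusion follows. ∎

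### B.4 Proof of Theorem 4.3

*Lower bound.* Subtract from each coordinate of the loss its minimum. This changes $\Lambda_c$ by a linear function and makes $H(e_y)=0$ for all $y$.

Fix $y\ne y'$ and write $H(a,b)=H(ae_y+be_{y'})$. If $W$ bounds the loss, then

$$0\le H(a,b)\le W\min(a,b).$$

Separation and compactness give $H(1,1)>0$. Hence, for $0<u<1$,

$$I(u)=\int_0^\infty H(1,t)\,t^{-u-1}\,dt$$

is positive and finite. Homogeneity and a change of variable give

$$\int_0^\infty H(a,bt)\,t^{-u-1}\,dt=a^{1-u}b^uI(u),$$

including when $ab=0$.

If $\Lambda_c$ is concave, it is nonnegative, because it vanishes on the coordinate axes. Integrating $\Lambda_c(e_y+te_{y'})\ge0$ against $t^{-u-1}\,dt$ and dividing by $I(u)$ yields

$$c\sum_s\alpha_s(y)^{1-u}\alpha_s(y')^u\ge1.$$

This holds for every pair and every $u$, so $c\ge\kappa_0$.

*Upper bound.* Write $w=w_\tau=e^{-g}$. Since $\int e^{|t|/2}w(t)\,dt<\infty$, the loss is bounded. Since $w$ is even,

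$$m\varphi_\tau(r)+m'\varphi_\tau(-r)=\int_r^\infty me^{-t/2}w(t)\,dt+\int_{-\infty}^rm'e^{t/2}w(t)\,dt$$

for scalars $m,m'\ge0$. This expression is minimized at $r=\log(m/m')$, with value

$$H_2(m,m')=\int\min\big(me^{-t/2},m'e^{t/2}\big)\,w(t)\,dt.$$

For a nonzero vector $m$, the prediction $h=m/|m|$ minimizes all pair terms at once. Therefore $H(m)=\sum_{y<y'}H_2(m_y,m_{y'})$. In particular, $H(e_y)=0<H(e_y+e_{y'})$, so the loss separates labels.

Assume $\kappa_0<\infty$ and fix a pair. Put $a_s=\alpha_s(y)$ and $b_s=\alpha_s(y')$. Sources with $a_sb_s=0$ contribute nothing and are omitted below. With $d_s=\log(a_s/b_s)$, the substitution $t=r+d_s$ shows that the pair contributes to $\Lambda_c$ the term

$$\int\min\big(m_ye^{-r/2},m_{y'}e^{r/2}\big)\Big[c\sum_s\sqrt{a_sb_s}\,w(r+d_s)-w(r)\Big]dr.\tag{15}$$

This is concave in $m$ whenever the bracket is nonnegative for all $r$.

We have $|g'|\le\frac12+\frac1\tau$ and $0\le g''\le2/\tau$. Set $u=\frac12+g'(r)$, and let $\bar u$ be the nearest point of $[0,1]$, so that $|u-\bar u|\le1/\tau$. Taylor's theorem gives

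$$\sqrt{a_sb_s}\,\frac{w(r+d_s)}{w(r)}\ge e^{-R^2/\tau}a_s^{1-u}b_s^u\ge e^{-(R+R^2)/\tau}a_s^{1-\bar u}b_s^{\bar u}.$$

By (5) and continuity at the endpoints, $\sum_sa_s^{1-\bar u}b_s^{\bar u}\ge1/\kappa_0$. The bracket in (15) is thus nonnegative for $c=e^{(R+R^2)/\tau}\kappa_0$. Summing over pairs shows that $\Lambda_c$ is concave. Letting $\tau\to\infty$ identifies the infimum. ∎
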